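\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Oh}{\mathcal O}
\newcommand{\pool}{\operatorname{pool}}
\newcommand{\age}{\operatorname{age}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{Completing EF1 Orientations by Local Improvements\\ Can Take Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an orientation, agents receive only items that are relevant to them.
Deligkas, Eiben, Goldsmith, and Korchemna proved that EF1 orientations exist for monotone valuations, using a pseudopolynomial variant of envy-cycle elimination.
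We prove an exponential lower bound for this algorithm and for a broad class of its refinements.
Call a change of the allocation a \emph{local move} if nobody loses value and each new bundle is drawn from one old bundle and the unallocated items.
When all items are relevant to all agents, $m$ such moves complete any EF1 partial allocation of $m$ items.
We construct instances in which each item is irrelevant to just one agent, together with an envy-free partial orientation from which \emph{every} sequence of local moves needs $2^{\Omega(m^{1/5})}$ moves to reach a complete EF1 orientation.
Finding any complete EF1 orientation that is reachable from a given start is \PSPACE-hard.
These results concern completion from a given start; whether an EF1 orientation can be found from scratch in polynomial time remains open.
Towards that question, we find in polynomial time an orientation that is envy-free up to a constant number of items, provided that the number of agents is fixed and, for some prime $p$, each item is relevant to a number of agents that is a power of $p$.
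\end{abstract}

\section{Introduction}

Envy-cycle elimination \citep{LMMS04} is one of the most frequently used tools in the fair division of indivisible goods.
It finds an allocation that is envy-free up to one item (EF1) for arbitrary monotone valuations.
Much of its usefulness comes from a stronger property: it completes \emph{any} EF1 partial allocation, in polynomial time, without making anybody worse off.
One can therefore secure some other guarantee with a part of the items and leave the rest to envy-cycle elimination.

The resulting allocation may give agents items that are of no use to them.
Following the work of \citet{CFKS23} on graphs, \citet{DEGK24} studied \emph{orientations}, in which this is forbidden.
They showed that EF1 orientations always exist.
Their algorithm rotates bundles along envy cycles as usual, and afterwards it returns to the pool every item that is irrelevant to its new owner.
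Utilities never decrease, so the process stops.
However, an item can now be allocated many times, and their bound on the running time is only pseudopolynomial.
They asked whether an EF1 orientation can be found in polynomial time.

Their algorithm leaves a lot of freedom: it can choose the next item, its recipient, and the cycle to rotate.
The literature also offers several other improvement steps.
An agent can exchange their bundle for a part of the pool, or take a minimal envied subset of another bundle enlarged by pool items \citep{CKMS21}.
Could a careful use of these options always complete an orientation quickly?
We show that it cannot, even with full knowledge of the valuations and unlimited time to choose each step.

\subsection{Our contribution}

A \emph{local move} replaces a partial orientation by another one in which nobody is worse off and each bundle is contained in the union of one old bundle and the pool.
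All agents may change their bundles at once, items may be dropped, and no fairness is required along the way.
All the steps mentioned above are local moves.
Our lower bounds hold even for \emph{$k$-local} moves, which also let each bundle take $k$ arbitrary items.

Our main result (Theorem~\ref{thm:main}) gives monotone instances and an envy-free partial orientation from which every sequence of $k$-local moves to a complete EF$k$ orientation is exponentially long.
For fixed $k$, the length is $2^{\Omega(m^{1/5})}$.
In these instances each item is irrelevant to exactly one agent, whereas $m$ moves always suffice if no item is irrelevant to anyone.
The algorithm of \citet{DEGK24} can reach our starting point from the empty allocation.
Hence its worst-case running time is exponential, and the exponent in their bound for item-types is correct up to a constant factor (Corollary~\ref{cor:alg}).
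The construction can also carry out a computation: finding any reachable complete EF1 orientation is \PSPACE-hard, by whatever method (Theorem~\ref{thm:pspace}).

We do not settle the question of \citet{DEGK24}.
Our instances are easy if the starting point is discarded, because splitting each type of item equally is envy-free.
In Section~\ref{sec:split} we turn this remark into two algorithms.
With $\tau$ types of interchangeable items and $n$ agents, an EF1 orientation can be found in time $\Oh(m)+n^{\Oh(\tau)}$ (Theorem~\ref{thm:types}).
For general monotone valuations and fixed $n$, an EF$c$ orientation with $c$ depending only on $n$ can be found in polynomial time if the sizes of all agent lists are powers of one prime (Theorem~\ref{thm:prime}).

\subsection{Related Work}

The closest work is that of \citet{DEGK24}, who obtained polynomial bounds for identical valuations, for laminar agent lists, and for a constant number of relevant items or item-types per agent.
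\citet{GHHK26} give parallel algorithms for EF1 on sparse hypergraph instances, and \citet{SWL26} study orientations under other fairness notions and for chores.
Without the orientation requirement, envy-cycle elimination can be implemented in time $\Oh(nm)$ \citep{Suk26}.

For the stronger notion of EFX, \citet{PR20} proved an exponential query lower bound and \citet{GHH23} proved \textsf{PLS}-hardness, both for two agents.
Their instances have easily computable EF1 allocations.
\citet{IKSY24} showed that it is \PSPACE-complete to decide whether two given EF1 allocations are connected by exchanges that preserve EF1.
In our setting the destination is free and a path always exists.
The form of our two lower bounds is familiar from the theory of local search \citep{PSY90}.

The proof of Theorem~\ref{thm:prime} follows the topological approach to consensus division for non-additive valuations \citep{FHSZ21,JPZ21}.
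This approach was applied to indivisible items by \citet{DF25} and \citet{HMMS25}, and related methods give balanced EF1 allocations for a prime-power number of agents \citep{CRDS26}.
Our adaptation is to let a separate group act on each agent list.

\section{Preliminaries}

There is a set $A$ of $m$ items and a set $N$ of $n$ agents.
Agent $i$ has a valuation $\V_i$ on the subsets of $A$, with $\V_i(\emptyset)=0$.
All valuations are \emph{monotone}: $\V_i(S)\le \V_i(S')$ whenever $S\subseteq S'$.
Item $a$ is \emph{relevant} to $i$ if $\V_i(S\setminus\{a\})<\V_i(S)$ for some $S$.
We write $A_i$ for the set of items relevant to $i$, and $N_a=\{i : a\in A_i\}$ for the \emph{agent list} of $a$.
Agent lists are nonempty and are part of the input.
In our running times, evaluating a valuation counts as one step.

A \emph{partial orientation} is a tuple $\pi=(\pi_i)_{i\in N}$ of disjoint bundles with $\pi_i\subseteq A_i$.
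Its set of unallocated items is $\pool(\pi)$.
If the pool is empty, then $\pi$ is \emph{complete}, or simply an \emph{orientation}.

\begin{definition}[EF$k$]
A partial orientation $\pi$ is EF$k$ if for all agents $i,j$ there is a set $R$ of at most $k$ items with $\V_i(\pi_i)\ge \V_i(\pi_j\setminus R)$.
It is \emph{envy-free} if this holds with $k=0$.
\end{definition}

\begin{definition}[Local moves]
A \emph{$k$-local move} replaces a partial orientation $\pi$ by a partial orientation $\pi'$ such that for every agent $i$,
\begin{enumerate}[nosep]
\item $\V_i(\pi'_i)\ge \V_i(\pi_i)$, and
\item for some agent $j$, all but at most $k$ items of $\pi'_i$ belong to $\pi_j\cup\pool(\pi)$.
\end{enumerate}
We say that $i$ \emph{draws on} $j$.
We allow $j=i$, and several agents may draw on the same agent.
\end{definition}

\paragraph{The envy-cycle algorithm.}
The algorithm of \citet{DEGK24} repeatedly gives a pool item $a$ to an agent of $N_a$ whom no agent of $N_a$ envies.
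Whenever the envy graph has a cycle, each agent on it takes the relevant part of the next bundle.
Both steps are $0$-local moves.
Their analysis shows that both steps preserve EF1 and that the algorithm stops within time $\Oh(mn^3\rho)$, where $\rho$ bounds the number of distinct values of each valuation.
The analysis applies to every envy-free starting point, and it only uses that the items outside $A_i$ are irrelevant to $i$.

\section{Lower bounds for local improvements}
\label{sec:lower}

We say that the items have $\tau$ \emph{types} if they can be partitioned into $\tau$ classes so that every valuation depends only on the number of items from each class.

\begin{theorem}
\label{thm:main}
Let $k,\ell\ge1$ and $Q\ge2$ be integers, let $n=96\ell+1$, and suppose that $Q^\ell\ge 22n$.
There is an instance with $n$ agents, monotone valuations, and $m=\Theta(kQ\ell^5)$ items of $24\ell$ types, each irrelevant to exactly one agent, that has an envy-free partial orientation $\pi^0$ with the following properties.
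\begin{enumerate}[nosep]
\item Every sequence of $k$-local moves from $\pi^0$ to a complete EF$k$ orientation has at least $Q^\ell$ moves.
\item Some execution of the envy-cycle algorithm reaches $\pi^0$ from the empty allocation.
\end{enumerate}
The valuations can be evaluated in polynomial time.
\end{theorem}

Taking $k=1$, and either $Q=2$ or $\ell$ fixed, we obtain the following.

\begin{corollary}
\label{cor:alg}
In the worst case over instances and tie-breaking, the envy-cycle algorithm takes $2^{\Omega(m^{1/5})}$ steps.
For every fixed $\ell$, it can take $\Omega(m^\ell)$ steps with $96\ell+1$ agents and $24\ell$ types of items.
\end{corollary}

For comparison, the upper bound of \citet{DEGK24} for $\tau$ types is $\Oh(m^{\tau+1}n^3)$.

\begin{theorem}
\label{thm:pspace}
The following search problem is \PSPACE-hard under polynomial-time Turing reductions, and it can be solved in polynomial space.
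Given monotone valuations as circuits, the agent lists, and an envy-free partial orientation $\pi^0$, find a complete EF1 orientation that is reachable from $\pi^0$ by $1$-local moves.
\end{theorem}

\paragraph{The idea.}
We think of the bundles as $n$ \emph{boxes} that circulate among the agents according to a fixed schedule.
At any time, one type of item is abundant in the pool.
Allocating all of it without passing the boxes on violates EF$k$, and the only way to improve is a rotation along one prescribed cycle.
This rotation brings a well-filled box to the agent to whom the next type is irrelevant, which refills the pool.
For utilities to grow for a long time, a box must never become obtainable earlier than scheduled.
We ensure this by storing the name of the box and an exponential counter in the amounts of the types it contains.

Every rotation also releases small amounts of other types, and these could let an agent skip a step.
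Each type is therefore distributed twice in quick succession.
The first distribution absorbs the earlier leftovers.
The second gives one box a very small amount, and this is all that is released until the type is needed again.

\paragraph{Parameters.}
One construction serves both theorems.
Its inputs are $k$, $\ell$, $Q$, an integer $E\ge 11$, and a permutation $f$ of $\{0,1\}^r$, where $r=0$ is allowed.
Put $d=12\ell$ and $n=8d+1$, assume that $nE2^r\le Q^\ell$, and let
\[
g=2nk,\quad G=10dnk,\quad L=5nG,\quad M=20nG,\quad K=nMQ,\quad T=4nd(E-10).
\]
There are $2d$ types $\alpha_0,\dots,\alpha_{d-1},\beta_0,\dots,\beta_{d-1}$, with indices read modulo $d$, and $K$ items of each type.
For each type $c$ we choose a different agent $z_c$; type $c$ will be relevant to everyone except $z_c$.
We identify a set of items with its vector of type counts and compare vectors coordinatewise.

\subsection{The schedule}

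Boxes are numbered $0,\dots,n-1$, and their numbers are read modulo $n$.
Steps are indexed by the integers, and \emph{time $t$} is the moment after step $t$.
\emph{Session} $s$ consists of the steps $4s+1,\dots,4s+4$, which have types $\alpha_s,\beta_s,\alpha_s,\beta_s$ in this order.
We write $c_t$ for the type of step $t$.

Session $s$ opens one \emph{round} for each of its two types.
A round has a starting time $u$ and two distinguished boxes, its \emph{keepers}:
\begin{center}
\begin{tabular}{cccc}
\toprule
type $c$ & start $u$ & first keeper $\varphi$ & second keeper $\psi$\\
\midrule
$\alpha_s$ & $4s$ & $s$ & $s-6d$\\
$\beta_s$ & $4s+1$ & $s-4d$ & $s-2d$\\
\bottomrule
\end{tabular}
\end{center}
The round covers the times $u,\dots,u+4d-1$, after which the next round of $c$ starts.
Its steps of type $c$ are the \emph{first step} $u+1$ and the \emph{second step} $u+3$.
We prescribe that $z_c$ holds
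\[
\varphi \text{ at times } u,\,u+1 \text{ and } u+4,\,u+6,\dots,u+4d-2,
\qquad
\psi \text{ at times } u+2 \text{ and } u+3,\,u+5,\dots,u+4d-1.
\]
Thus $z_c$ changes box at every step except those of type $c$.

The $4(d+1)$ keepers of any $d+1$ consecutive sessions are distinct: they are distinct integers in an interval of $7d+1\le n$ integers.
The rounds that cover time $t-1$ or time $t$ come from at most $d+1$ consecutive sessions.
Hence the prescriptions for different agents never conflict.

Give out the remaining boxes in any fixed way at time $0$.
At step $t\ge1$, agent $z_{c_t}$ \emph{rests} and keeps their box.
List the other $n-1$ boxes cyclically as follows.
For each $c\ne c_t$, in a fixed order of the types, write the box that $z_c$ is to receive, followed by the box that $z_c$ currently holds; then write the remaining boxes in increasing order.
Each box passes to the holder of the next box in the list.
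This respects the prescriptions, and all agents other than $z_{c_t}$ exchange boxes along a \emph{single cycle}.
We write $B_t(i)$ for the box of agent $i$ at time $t$.

\paragraph{Tours.}
Box $h$ starts a \emph{tour} at time $4s$ for every $s=h+jn$ with $j\in\Z$.
During this tour it serves four times as a keeper:
\begin{equation}
\label{eq:tour}
\begin{array}{c|cccc}
\text{session} & s & s+2d & s+4d & s+6d\\
\hline
\text{role} & \text{first for }\alpha_s & \text{second for }\beta_s & \text{first for }\beta_s & \text{second for }\alpha_s
\end{array}
\end{equation}
These rounds end before time $4s+28d$, hence before the next tour starts.
The tours account for all roles of the box.
The \emph{index} of this tour is $J=h+j$, and its \emph{epoch} is $\lfloor J/d\rfloor$.
As $n\equiv1\pmod d$, we have $J\equiv s\pmod d$.
So a box returns to the same pair of types after $d$ tours, that is, after $n$ rounds of each of these types.
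Let $J_t(h)$ be the index of the last tour that $h$ started at or before time $t$.

\paragraph{Letters.}
Fix a \emph{seed} $\sigma\in\{0,1\}^r$.
The \emph{label} of box $h$ in epoch $e$ is $(h,\,e\bmod E,\,f^e(\sigma))$.
There are at most $Q^\ell$ possible labels, so we can write a label as a number with digits $x_1,\dots,x_\ell$ in base $Q$.
Its \emph{code} is the word
\[
x_1,\ Q-1-x_1,\ \dots,\ x_\ell,\ Q-1-x_\ell .
\]
Six copies of the code form a word with positions $0,\dots,d-1$, divided into six \emph{blocks} of $\ell$ complementary pairs each.
The \emph{letter} of the tour of $h$ with index $J$ is the entry in position $J\bmod d$ of this word, for the label of $h$ in epoch $\lfloor J/d\rfloor$.

\subsection{The contents of the boxes}

Consider a round of type $c$ that is opened by session $s$ and starts at $u$.
Let $\varphi,\psi$ be its keepers, and let $\varphi^+,\psi^+$ be the keepers of the next round of $c$.
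The boxes gain the following amounts of type $c$.
\begin{enumerate}[label=(G\arabic*),nosep]
\item At step $u+1$, every box except $\varphi$ gains $G$.
\item At step $u+3$, every box except $\psi$ gains $g$. In addition, $\varphi^+$ gains $nG$, and both keepers of the other round opened by session $s$ gain $L$.
\item If $c=\beta_s$, then at step $u+3$ the box $s-6d$ also gains $M$ times the letter of its current tour.
\item At step $u+1$ the box $\psi$, and at step $u+3$ the box $\psi^+$, also gains a \emph{surplus} that brings the total amount of $c$ in all boxes to exactly $K$.
\end{enumerate}
The \emph{amount} $y_t(h,c)$ is the sum of the gains of $h$ in type $c$, up to step $t$, since $h$ was last held by $z_c$.
In particular, it is $0$ while $z_c$ holds $h$.
This definition is not circular.
A box with a surplus is held by $z_c$ before another box receives one, so in (G4) all other amounts are sums of the explicit gains (G1)--(G3).
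Let $\delta_t(c)=K-\sum_h y_t(h,c)$.

\begin{lemma}
\label{lem:amounts}
Each amount includes at most one gain (G3), and its gains (G1) and (G2) add up to at most $13nG$.
Every surplus is nonnegative.
In a round of type $c$ that starts at $u$,
\[
0\le\delta_u(c)\le g+3nG,\qquad \delta_{u+1}(c)=\delta_{u+3}(c)=0,\qquad \delta_{u+2}(c)\ge0,
\]
and $\delta_t(c)=g$ for $u+4\le t<u+4d$.
\end{lemma}
\begin{proof}
Between two visits to $z_c$, a box gains in at most $n$ rounds of $c$.
By \eqref{eq:tour}, it receives $nG$ at most once, $L$ at most twice, and a letter at most once.
This proves the first claim, since $n(G+g)+nG+2L\le13nG$.
An amount without its surplus is therefore less than $MQ=K/n$, so the surplus at a second step is nonnegative.

At time $u+3$, the box $\varphi$ has amount $g$ and $\psi$ has amount $0$.
These are the only boxes that $z_c$ holds for the rest of the round.
Hence $\delta_t(c)=g$ for $u+4\le t<u+4d$.
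Applying this to the previous round gives $\delta_u(c)=g+R$, where $R=y_{u-1}(\varphi,c)$.

The box $\varphi$ gained $nG$ in the previous round, so $R\ge nG$.
By \eqref{eq:tour}, its preceding role for this pair of types was that of the second keeper of $c$.
It has received no gain $L$, no letter, and no surplus of type $c$ since then.
Thus $R\le n(G+g)+nG\le3nG$.
The surplus at step $u+1$ is $g+R-(n-1)G\ge0$.
The remaining claims follow from (G4) and the nonnegativity of the amounts.
\end{proof}

Let $\age_t(c)$ be $t$ minus the last step of type $c$ that is at most $t$; then $0\le \age_t(c)<4d$.
Define the \emph{target} $w_t(h)$ and the \emph{ceiling} $U_t(h)$ of box $h$ by
\[
w_t(h,c)=\max\bigl\{0,\ y_t(h,c)-k(1+\age_t(c))\bigr\},
\qquad
U_t(h,c)=k+K-\sum_{h'\ne h}w_t(h',c).
\]
Targets decrease with age so that envy will survive the removal of $k$ items.
The ceiling bounds what can be drawn from $h$ and the pool while all other boxes meet their targets.
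We have $y_t(h,c)-4dk\le w_t(h,c)\le U_t(h,c)$, and
\[
U_t(h,c)-y_t(h,c)\le\delta_t(c)+nk(1+\age_t(c)).
\]
Since $g+4dnk\le G/2$, Lemma~\ref{lem:amounts} gives
\begin{align}
U_t(h,c)&\le y_t(h,c)+nk &&\text{if } c=c_t, \label{eq:U1}\\
U_t(h,c)&\le y_t(h,c)+G/2 &&\text{if } c\ne c_{t+1}, \label{eq:U2}\\
U_t(h,c)&\le y_t(h,c)+4nG &&\text{unless $t+1$ is a second step of type $c$.} \label{eq:U3}
\end{align}

The \emph{digit} of a vector $v$ in position $P$ is $\lfloor v(\beta_P)/M\rfloor$.
A block is \emph{clean} for $(h,t)$ if it does not contain position $J_t(h)\bmod d$.
The \emph{window} of $(h,t)$ is the set of the $d-1$ indices $J$ with $J_t(h)-d<J<J_t(h)$.
The positions of a clean block correspond to $2\ell$ consecutive indices in the window.
These share one epoch, which we call the epoch of the block.
For $0\le t\le T$ we have $0\le J_t(h)\le d(E-2)$, so this epoch lies in $\{-1,\dots,E-2\}$ and is determined by its residue modulo $E$.

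\begin{lemma}
\label{lem:read}
Let $J$ be in the window of $(h,t)$, and let $\lambda$ be the letter of the tour of $h$ with index $J$.
Then
\[
M\lambda+L\le y_t(h,\beta_J)\le M\lambda+13nG.
\]
In every clean block, the digits of $w_t(h)$ form the code of the label of $h$ in the epoch of the block.
The same holds for $U_t(h)$, except possibly in one block.
\end{lemma}
\begin{proof}
The box gained $M\lambda+L$ in type $\beta_J$ during that tour, after both of its rounds as a keeper of $\beta_J$ had ended.
It neither visits $z_{\beta_J}$ nor receives a surplus of this type before its tour with index $J+d$, which has not started.
The inequalities now follow from Lemma~\ref{lem:amounts}.
As $L\ge4dk$, the digit of $w_t(h)$ in this position is $\lambda$.
Unless $\beta_J=c_{t+1}$, so is that of $U_t(h)$, by \eqref{eq:U2} and $13nG+G/2<M$.
\end{proof}

\subsection{The valuations}

From now on, a superscript indicates the seed when needed.
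Let
\[
\mathcal T_i=\{0\}\cup\{t\in\{1,\dots,T\}: i\ne z_{c_t}\}.
\]
The \emph{targets of agent $i$} are the vectors $w^\sigma_t(B_t(i))$ for all $t\in\mathcal T_i$ and all seeds $\sigma$.
A block of a vector is \emph{overfull} if the digits of one of its complementary pairs add up to at least $Q$.
A vector is \emph{large} if at least three of its blocks are overfull.
Let $A_{z_c}$ consist of all items not of type $c$, and let $A_i=A$ for the other agents.
For $S\subseteq A_i$, use the first case that applies:
\[
\V_i(S)=
\begin{cases}
T+3 & \text{if } S=A_i,\\
T+2 & \text{if $S$ is large},\\
t+1 & \text{if $S$ contains a target of $i$, and $t$ is the latest time of such a target},\\
0 & \text{otherwise.}
\end{cases}
\]
For other sets, put $\V_i(S)=\V_i(S\cap A_i)$.
This valuation is monotone, and the first case makes $A_i$ exactly the set of relevant items.
The second case only serves to make evaluation efficient.
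The set $A_i$ is large, and by Lemma~\ref{lem:read} no ceiling is large.
Hence only the last two cases apply to sets below a ceiling.

The next lemma is the core of the proof: from a box and the pool, one can assemble only the same box, and at most one step ahead of the schedule.

\begin{lemma}
\label{lem:key}
Let $0\le t\le T$ and $t'\in\mathcal T_i$, and suppose that $w^{\sigma'}_{t'}(B_{t'}(i))\le U^\sigma_t(h)$.
Then $B_{t'}(i)=h$, $\sigma'=\sigma$, and $t'\le t+1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:read}, there are three blocks that are clean for both vectors and in which both vectors display their codes.
One code is coordinatewise at most the other, and complementary digits add up to $Q-1$ in both, so the codes are equal.
Therefore the boxes are equal, the epochs of each of these blocks agree, and $\sigma'=\sigma$ because $f$ is a permutation.
Moreover, the windows of $(h,t)$ and $(h,t')$ share at least $6\ell=d/2$ indices, so
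\begin{equation}
\label{eq:close}
|J_{t'}(h)-J_t(h)|\le d/2-1.
\end{equation}

Suppose that $t'\ge t+2$.
Since $t'\in\mathcal T_i\setminus\{0\}$, box $h$ is not held by $z_{c_{t'}}$ at time $t'$.
Write $\Delta(c)=y_{t'}(h,c)-y_t(h,c)$.
By \eqref{eq:U1}, \eqref{eq:U2}, and \eqref{eq:U3}, respectively, each of the following conditions gives the contradiction $w_{t'}(h,c)>U_t(h,c)$:
\begin{enumerate}[label=(\Alph*),nosep]
\item $\Delta(c)\ge g$, $c=c_t$, and $\age_{t'}(c)\le1$;
\item $\Delta(c)\ge G-g$ and $c\ne c_{t+1}$;
\item $\Delta(c)\ge L-g$, and $t+1$ is not a second step of type $c$.
\end{enumerate}
Here we use $g-2k>nk$, $G-g-4dk>G/2$, and $L-g-4dk>4nG$.
It remains to find such a type.

First let $t'-t\ge4d-2$.
The steps $t+1,\dots,t'$ include a first step of at least $d-1$ of the types $\alpha_P$.
By \eqref{eq:close}, box $h$ takes part in at most $d/2$ tours between times $t$ and $t'$.
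As $d\ge12$, one of these types, say $c$, differs from $c_{t+1}$ and belongs to none of these tours.
Then $h$ gains at least $G$ of type $c$ and loses none, so (B) holds.

Now let $t'-t\le4d-3$.
Let $s$ be the session of step $t'$, and write $\alpha=\alpha_s$ and $\beta=\beta_s$.
We have $t\ge4(s-d)+4$, so all steps of type $\alpha$ or $\beta$ among $t+1,\dots,t'$ belong to session $s$.
If $h$ is a keeper of the \emph{previous} round of one of these types, then it loses at most $g$ of that type in that role after time $t$.
In the cases below, ``keeper'' refers to the rounds opened by session $s$.

\smallskip\noindent\textbf{Case 1: $t'\in\{4s+1,4s+2\}$.}
Step $t'$ is the first step of $c=c_{t'}$, so $c\ne c_{t+1}$.
Box $h$ is not the first keeper of $c$, and the second keeper has not yet visited $z_c$ in this round.
So $\Delta(c)\ge G-g$, and (B) holds.

\smallskip\noindent\textbf{Case 2: $t'\in\{4s+3,4s+4\}$ and $t=t'-2$.}
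Here $c_t=c_{t'}=:c$, and $h$ is not the second keeper of $c$.
It loses nothing of type $c$ after time $t$ and gains at least $g$ at step $t'$, so (A) holds.

\smallskip\noindent\textbf{Case 3: $t'\in\{4s+3,4s+4\}$ and $t\le t'-3$.}
If $h$ is a keeper of $\beta$, then it is not a keeper of $\alpha$ and gains at least $L$ of type $\alpha$ at step $4s+3$.
As $t+1\le4s+2$, (C) holds for $\alpha$.
So assume that $h$ is not a keeper of $\beta$.
If $t\le4s$, then $c_{t+1}\ne\beta$ and $h$ gains at least $G$ of type $\beta$ at step $4s+2$, so (B) holds for $\beta$.
Otherwise $t=4s+1$ and $t'=4s+4$.
If $h$ is a keeper of $\alpha$, then it gains at least $L$ of type $\beta$ at step $t'$, and (C) holds for $\beta$.
If it is not, then it gains at least $g$ of type $\alpha$ at step $4s+3$ and loses none after time $t$, so (A) holds for $\alpha$.
\end{proof}

\begin{lemma}
\label{lem:eval}
Given circuits for $f$ and $f^{-1}$, the valuations can be evaluated in polynomial time.
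\end{lemma}
\begin{proof}
Suppose that $S\subseteq A_i$ is not large and contains a target $w^\sigma_t(h)$ of $i$.
Five blocks are clean for $(h,t)$, so one of them is not overfull in $S$.
In this block, the digits of $S$ equal those of the target.
They reveal $h$, an epoch $e$, and $f^e(\sigma)$.
As $ed<J_t(h)<(e+2)d$, there remain $\Oh(nd)$ candidates for $t$.
We try all six blocks and all candidates.

For a candidate $t$, we compute $B_t(i)$ by repeated squaring, since the cyclic lists of boxes have period $4nd$.
The vector $w^\sigma_t(h)$ is determined by the gains (G1)--(G3) in the preceding $\Oh(nd)$ steps.
The tours involved have indices within $\Oh(d)$ of $J_t(h)$.
Their letters can therefore be obtained from $f^e(\sigma)$ with $\Oh(1)$ applications of $f$ and $f^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a seed $\sigma$.
For $0\le t\le T$, let $t_i$ be the largest element of $\mathcal T_i$ that is at most $t$.
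A partial orientation $\pi$ is \emph{at stage $t$} if $\pi_i\ge w_{t_i}(B_{t_i}(i))$ for every agent $i$.

If $t_i\ne t$, then $i$ rests at step $t$ and $t_i=t-1$.
In that case $i$'s box and its amounts do not change at step $t$, and its target does not increase.
So at stage $t$ we have $\pi_i\ge w_t(B_t(i))$ for all $i$.
Consequently,
\begin{equation}
\label{eq:window}
\pi_j\cup\pool(\pi) \text{ contains at most } U_t(B_t(j),c)-k \text{ items of each type } c.
\end{equation}

\begin{lemma}
\label{lem:move}
A $k$-local move from stage $t$ leads to stage $t$ or, if $t<T$, possibly to stage $t+1$.
\end{lemma}
\begin{proof}
Let the move lead from $\pi$ to $\pi'$, and for each agent fix an agent on whom they draw.
Suppose that $i$ draws on $j$.
By \eqref{eq:window}, $\pi'_i\le U_t(B_t(j))$.
Since $\V_i(\pi'_i)\ge t_i+1$, the bundle $\pi'_i$ contains a target of $i$ with a time $t'\ge t_i$.
By Lemma~\ref{lem:key}, this target has seed $\sigma$ and box $B_t(j)$, and $t'\le t+1$.
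There are two possibilities.
Either $t'=t_i$ and $j=i$, and we say that $i$ \emph{stays}.
Or $t'=t+1$ and $j$ is the agent whose box passes to $i$ at step $t+1$, and we say that $i$ \emph{advances}.

Suppose that $i$ advances by drawing on $j$, while $j$ stays.
Let $h=B_t(j)$.
Choose $J\in\{J_t(h)-1,J_t(h)-2\}$ such that $c=\beta_J$ differs from $c_{t+1}$.
This index is in the windows of both $(h,t)$ and $(h,t+1)$.
So $\pi'_i$ has at least $L-4dk$ items of type $c$ by Lemma~\ref{lem:read}, and $\pi'_j$ has at least $y_t(h,c)-4dk$.
Both agents draw on $j$, so by \eqref{eq:window} and \eqref{eq:U2} they have at most $y_t(h,c)+G/2+k$ such items together.
This is impossible, as $L-8dk>G/2+k$.

The boxes move along a single cycle at step $t+1$.
Hence either everybody stays, and $\pi'$ is at stage $t$, or everybody except the resting agent advances, and $\pi'$ is at stage $t+1$.
\end{proof}

\begin{lemma}
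\label{lem:unfair}
No complete orientation at a stage $t<T$ is EF$k$.
\end{lemma}
\begin{proof}
Let $\pi$ be such an orientation and let $c=c_{t+1}$.
The agents other than $z_c$ hold all $K$ items of type $c$, and the amounts $y_{t+1}(h,c)$ of their boxes add up to $K$.
So some agent $j\ne z_c$, with box $h=B_t(j)$, holds at least $y_{t+1}(h,c)$ items of type $c$.
For every other type $c'$, the amount in $h$ does not increase at step $t+1$ and the age grows by one.
Hence $w_{t+1}(h,c')\le\max\{0,w_t(h,c')-k\}$.
It follows that $\pi_j\setminus R\ge w_{t+1}(h)$ for every set $R$ of at most $k$ items.

Let $i$ be the agent who receives $h$ at step $t+1$.
Then $\V_i(\pi_j\setminus R)\ge t+2$ for every such $R$.
On the other hand, $\pi_i\le U_t(B_t(i))$ and $B_t(i)\ne B_{t+1}(i)$, so Lemma~\ref{lem:key} gives $\V_i(\pi_i)\le t+1$.
\end{proof}

Let $\pi^0$ give each agent $i$ exactly $y_0(B_0(i),c)$ items of each type $c$.
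By Lemma~\ref{lem:amounts}, this is a partial orientation, and it is at stage $0$.
Let $i\ne j$ and $h=B_0(j)$.
By Lemma~\ref{lem:key}, the only target of $i$ that $\pi^0_j$ could contain is $w_1(h)$, where $h$ moves at step $1$.
But then $w_1(h,c_1)\ge y_0(h,c_1)+G-k$, so $\pi^0_j$ does not contain it.
Thus $\V_i(\pi^0_j)=0$, and $\pi^0$ is envy-free.
For the same reason, no envy arises when the items of $\pi^0$ are given to their owners one at a time.
This is a valid beginning of an execution of the envy-cycle algorithm.

By Lemmas~\ref{lem:move} and~\ref{lem:unfair}, a sequence of $k$-local moves from $\pi^0$ to a complete EF$k$ orientation has at least $T$ moves and ends at stage $T$.
To finish the proof, take $r=0$ and $E=\lfloor Q^\ell/n\rfloor$.
As $Q^\ell\ge22n$, we have $E-10\ge Q^\ell/(2n)$, and so $T\ge Q^\ell$.
The number of items is $2dK=400d^2n^3kQ=\Theta(kQ\ell^5)$.
Lemma~\ref{lem:eval} gives the claim about evaluation.
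\qed

\subsection{Proof of Theorem~\ref{thm:pspace}}

Running the envy-cycle algorithm from $\pi^0$ solves the problem in polynomial space.
For hardness we use the following known fact, which rests on the reversible simulation of space-bounded computation \citep{LMT00,Epp23}.
Given circuits for a permutation $f$ of $\{0,1\}^r$ and for its inverse, a string $\sigma$, and an integer $e\ge0$ in binary, it is \PSPACE-hard to compute $f^e(\sigma)$.

Apply the construction with $k=1$, $Q=2$, $E=e+11$, and the least $\ell$ with $(96\ell+1)E2^r\le2^\ell$.
The instance has polynomially many agents and items.
As in Lemma~\ref{lem:eval}, we can construct in polynomial time circuits for the valuations and the partial orientation $\pi^0$ for the seed $\sigma$.
Every solution is at stage $T$, so the bundle of the agent with box $0$ at time $T$ lies between $w_T(0)$ and $U_T(0)$.
Since $J_T(0)=d(e+1)$, all indices in the window of $(0,T)$ have epoch $e$.
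By Lemma~\ref{lem:read}, at least four of the six blocks of this bundle display the code of $(0,e,f^e(\sigma))$.
A majority vote recovers $f^e(\sigma)$.
\qed

\section{Orientations from equal splits}
\label{sec:split}

The instances above are difficult only from the prescribed starting point.

\begin{observation}
The instances of Section~\ref{sec:lower} have a complete envy-free orientation.
\end{observation}
\begin{proof}
The number $K=200dn^3kQ$ is divisible by $n-1=8d$.
Split each type equally among the agents on its list.
\end{proof}

We now use equal splits in two algorithms that start from scratch.

\subsection{Few types of items}

\begin{theorem}
\label{thm:types}
For monotone valuations and items with $\tau$ given types, an EF1 orientation can be computed in time $\Oh(m)+n^{\Oh(\tau)}$.
\end{theorem}
\begin{proof}
For a type with $q$ items and agent list $\Lambda$, give $\lfloor q/|\Lambda|\rfloor$ items to every agent of $\Lambda$.
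Let $C_i$ be the set that $i$ receives.
Fewer than $n$ items of each type remain.
On these items define $\V'_i(S)=\V_i(C_i\cup S)-\V_i(C_i)$, which is monotone and takes at most $n^\tau$ values.
Run the envy-cycle algorithm with these valuations and the original sets $A_i$, and let $(S_i)_{i\in N}$ be the result.
This takes time $n^{\Oh(\tau)}$.

The set $C_j\cap A_i$ has at most as many items of each type as $C_i$.
So for all $i,j$ there is a set $R$ of at most one item with
\[
\V_i\bigl(C_j\cup(S_j\setminus R)\bigr)\le\V_i\bigl(C_i\cup(S_j\setminus R)\bigr)\le\V_i(C_i\cup S_i).
\]
Thus $(C_i\cup S_i)_{i\in N}$ is an EF1 orientation.
\end{proof}

For fixed $n$ and $\tau$ this takes linear time, whereas completion by local moves can need $\Omega(m^{\tau/24})$ moves when $\tau$ is a multiple of $24$ and $n=4\tau+1$.

\subsection{Agent lists of prime-power size}

When items are not interchangeable, consensus division can replace the equal split.
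We use the following consequence of a lemma of \citet{Vol96}.
Let $\Gamma$ be a nontrivial elementary abelian $p$-group that acts freely on a finite $(D-1)$-connected simplicial complex $X$.
Let $W$ be a $D$-dimensional real representation of $\Gamma$ with no nonzero fixed vector.
Then every continuous equivariant map $X\to W$ has a zero.

\begin{theorem}
\label{thm:prime}
For every fixed $n$ there is a constant $c$ with the following property.
For $n$ agents with monotone valuations, if the sizes of all agent lists are powers of the same prime, then an EF$c$ orientation can be computed in time polynomial in $m$.
\end{theorem}
\begin{proof}
Let $p$ be the prime.
Identify each distinct agent list $\Lambda$ with an elementary abelian $p$-group of the same size, and let $\Gamma$ be the product of these groups.
An element $\gamma\in\Gamma$ selects an agent $\gamma_\Lambda$ from every list, and $|\Gamma|\le n^{2^n}$.
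If $\Gamma$ is trivial, then the unique orientation is envy-free.
Otherwise let $D=n(n-1)(|\Gamma|-1)$, and define the monotone functions
\[
u_i(S)=\min_{|R|\le D}\V_i(S\setminus R).
\]

Place the items as consecutive unit intervals on $[0,m]$.
Let $X$ be the join of $D+1$ copies of the discrete space $\Gamma$.
It is $(D-1)$-connected, and $\Gamma$ acts freely on it by translation.
A point $x\in X$ describes a partition of $[0,m]$ into $D+1$ consecutive intervals, where each interval of positive length is marked by an element of $\Gamma$.
Independently for each item $a$, let $\mu(a)$ be the mark at a uniformly random point of its unit interval.
For $i\ne j$ and $\gamma\in\Gamma$, put
\[
S_{ij}(\gamma)=\{a\in A_i\cap A_j:\ \mu(a)_{N_a}=\gamma_{N_a}\},
\qquad
F_{ij}(x,\gamma)=\mathbb E\bigl[u_i(S_{ij}(\gamma))\bigr].
\]
These functions are continuous in $x$, and $F_{ij}(\eta+x,\gamma)=F_{ij}(x,\gamma-\eta)$ for $\eta\in\Gamma$.
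Subtract from each $F_{ij}(x,\cdot)$ its average.
This gives an equivariant map into $n(n-1)$ copies of the space of functions on $\Gamma$ with sum zero.
That representation has dimension $D$ and no nonzero fixed vector.
So there is a point $x$ at which every $F_{ij}(x,\cdot)$ is constant.

Let $Z$ be the set of items that have a cut of $x$ in their interior; then $|Z|\le D$, and only these items have a random mark.
Fix $\mu(a)$ to be the mark of the first interval that overlaps $a$ in positive length, and give $a$ to the agent $\mu(a)_{N_a}$.
This defines an orientation $\pi$.
For each agent $i$, choose $\gamma^i\in\Gamma$ that selects $i$ from every list containing $i$.
Every outcome of $S_{ij}(\gamma^j)$ contains $(\pi_j\cap A_i)\setminus Z$, and every outcome of $S_{ij}(\gamma^i)$ is contained in $\pi_i\cup Z$.
Therefore
\[
u_i\bigl((\pi_j\cap A_i)\setminus Z\bigr)\le F_{ij}(x,\gamma^j)=F_{ij}(x,\gamma^i)\le u_i(\pi_i\cup Z)\le\V_i(\pi_i),
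\]
so $\pi$ is envy-free up to $2D$ items.

The marks defining $\pi$ change at most $D$ times along the line.
We enumerate the at most $(m+1)^D|\Gamma|^{D+1}$ orientations of this form and test each of them by trying all removals of at most $2D$ items.
As $D$ is bounded by a function of $n$, this proves the theorem.
\end{proof}

\section{Discussion and Open Problems}

Making each item irrelevant to a single agent preserves the existence of an EF1 completion that harms nobody.
It can, however, increase the number of local moves needed to reach one from linear to exponential.
A polynomial-time algorithm for EF1 orientations must therefore avoid certain envy-free partial orientations altogether, or let some agent lose value, or assemble a bundle from substantial parts of several others.

The main open problem remains the complexity of finding an EF1 orientation from scratch.
An intermediate problem is to find an EF1 orientation that is at least as good for every agent as a given EF1 partial orientation, with no requirement of reachability.
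For monotone valuations given as circuits, a solution can be found by local search.
Is this problem \textsf{PLS}-hard?

For a fixed number of agents our lower bound is a polynomial whose degree grows with $n$, and our agent lists have size $n-1$.
Are there superpolynomial examples with a fixed number of agents, or with lists of bounded size?
Finally, we do not know whether Theorem~\ref{thm:prime} holds for arbitrary list sizes or with $c=1$.

\end{document}
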